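# Sharp Retrieval Rates in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning fits a $D$-dimensional inner-product score to the pointwise mutual information (PMI) of two modalities, and this score is then used for retrieval. Suppose that the PMI is Hölder-$\beta$ and that the density ratio satisfies a Tsybakov condition with exponent $\mu$. The approximation and calibration theorems of Li, Zhang, Ying and Zhou (2026) then bound the retrieval regret by $\delta^{2(1+\mu)/(2+\mu)}$, where $\delta=D^{-\beta/d}$ and $d$ is the smaller input dimension. We determine how far this guarantee can be improved. The best $D$-dimensional score has worst-case regret of order $\delta^{1+\mu}$, but minimizing the contrastive risk does not achieve this rate. For $d>2\beta$, the worst-case regret of the minimizer, averaged over a dyadic range of dimensions, has exact order $\delta^{4(1+\mu)/(4+\mu)}$. The same holds for the sigmoid loss, and it holds at every dimension for the spectral truncation of the PMI. The upper bound shows that a minimizer spreads its error across queries. The lower bound constructs a PMI whose accurate low-rank fits all contain a spurious pattern on nearly tied candidates.

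## 1 Introduction

Contrastive representation learning (CRL) trains encoders $f:\mathcal X\to\mathbb R^D$ and $g:\mathcal Y\to\mathbb R^D$ so that the score $s(x,y)=f(x)^\top g(y)$ minimizes

$$
\mathcal L(s)=\mathbb E_{(x,y)\sim p}\log\mathbb E_{y'\sim p_{\mathcal Y}}\exp\big(s(x,y')-s(x,y)\big).
$$

Without a dimension constraint, the PMI minimizes this risk and ranks the candidates $y$ optimally for every query $x$ (Li et al., 2026a). In dimension $D$ the PMI can only be approximated, and some retrieval quality is lost.

Li et al. (2026b) bound this loss in two steps. Their Theorem 5.4 gives an excess risk of order $\delta_D^2$ for a Hölder-$\beta$ PMI, where $\delta_D=D^{-\beta/d}$. Their Theorem 6.2 shows that, under a density-ratio Tsybakov condition with exponent $\mu$, the retrieval regret satisfies

$$
\operatorname{Reg}(s)\lesssim\big(\mathcal L(s)-\mathcal L^*\big)^{\frac{1+\mu}{2+\mu}}.\tag{1}
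$$

We will see that neither step can be improved separately. However, (1) must cover every score with a given excess risk, whereas training selects a minimizer. This leads to our question.

> **How well does a contrastive risk minimizer of dimension $D$ retrieve, and is it as good as the best score of that dimension?**

Our contributions are as follows.

- We show that the best $D$-dimensional score has worst-case regret of order $\delta_D^{1+\mu}$. As a consequence, the representation dimension in Theorem 5.4 of Li et al. (2026b) is optimal, even for arbitrary measurable encoders.
- We improve the guarantee for risk minimizers to $\delta_D^{4(1+\mu)/(4+\mu)}$ when $d>2\beta$, which includes every $d\ge3$. The bound holds on average over each dyadic range of dimensions. For spectral truncation it holds at every dimension.
- We prove a matching lower bound. It applies to every score whose risk is within a prescribed constant factor of the optimum, and one distribution works for the contrastive, sigmoid and squared losses together.

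| | Retrieval regret | At $\mu=1$ | Dimension for regret $\varepsilon$ |
|---|---|---|---|
| Guarantee from Li et al. (2026b) | $O\big(\delta_D^{2(1+\mu)/(2+\mu)}\big)$ | $\delta_D^{4/3}$ | $D_\varepsilon^{1+\mu/2}$ |
| Risk minimizer (Theorem 5.1) | $\Theta\big(\delta_D^{4(1+\mu)/(4+\mu)}\big)$ | $\delta_D^{8/5}$ | $D_\varepsilon^{1+\mu/4}$ |
| Best score (Theorem 4.1) | $\Theta\big(\delta_D^{1+\mu}\big)$ | $\delta_D^{2}$ | $D_\varepsilon$ |

*Table 1: Worst-case rates, with $D_\varepsilon=\varepsilon^{-d/(\beta(1+\mu))}$. The middle row is meant in the sense of Theorem 5.1.*

In terms of the exponent of the required dimension, a sharper analysis removes exactly half of the gap. The other half is a cost of minimizing the loss.

## 2 Related Work

Comparison inequalities for plug-in rules under low noise were developed by Audibert and Tsybakov (2007) for classification and by Clémençon and Robbiano (2011) for bipartite ranking. Agarwal (2014) obtained the exponent in (1) for strongly proper losses, under a noise condition for a single ranking problem. In this literature, a uniform error $\delta$ gives regret $\delta^{1+\mu}$, and an $L_q$ error $\delta$ gives $\delta^{q(1+\mu)/(q+\mu)}$. Our exponent corresponds to $q=4$, although we have no $L_4$ bound on the error. We only control its $L_2$ norm over candidates, measured in $L_4$ over queries.

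Another line of work studies the role of the embedding dimension. Arvanitakis et al. (2026) prove a collapse of triplet accuracy when the dimension is too small. Bangachev et al. (2026) study embeddings of fixed relevance matrices and compare InfoNCE with the sigmoid loss. Stuart and Wolf (2026) give a rank obstruction for contrastive models in KL divergence. It is also known that minimizing a convex surrogate over a restricted class can be suboptimal for the target loss (Ben-David et al., 2012). To our knowledge, the retrieval rate of a rank-constrained risk minimizer under smoothness and noise conditions had not been determined.

Our lower bounds borrow three tools. The counting argument for Theorem 4.1 follows the use of Warren's theorem by Alon, Frankl and Rödl (1985). The main construction uses the low-rank approximation of the identity given by random projections (Johnson and Lindenstrauss, 1984; Achlioptas, 2003). Its analysis includes a trace-norm estimate of the kind used in spectral approaches to matrix rigidity (Lokam, 2001).

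## 3 Problem Formulation

**Notations.** Let $\mathcal X\subset[0,1]^{d_1}$, $\mathcal Y\subset[0,1]^{d_2}$ and $d=\min\{d_1,d_2\}$. Write

$$
r(x,y)=\frac{p(x,y)}{p_{\mathcal X}(x)p_{\mathcal Y}(y)},\qquad s^*=\log r,\qquad\delta_D=D^{-\beta/d}.
$$

From now on, $x\sim p_{\mathcal X}$ and $y,y'\sim p_{\mathcal Y}$ are independent. We abbreviate $r=r(x,y)$ and $r'=r(x,y')$, and likewise for other functions. The class $\mathcal S_D$ consists of all scores $f(x)^\top g(y)$ with measurable $\mathbb R^D$-valued encoders. It is closed under scaling, so we take the temperature to be one. Constants in $\lesssim$ and $\asymp$ never depend on the representation dimension or on the particular distribution.

**Distribution Class.** Fix $\beta\in(0,1]$, $\mu\in[0,1]$, $B\ge40$ and $C_0\ge1$. Let $\mathcal P$ be the class of distributions such that $|s^*|\le B$, the function $s^*$ is Hölder-$\beta$ with constant $B$ for the $\ell_\infty$ distance, and

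$$
\mathbb P(|r-r'|\le u)\le C_0u^\mu\qquad\text{for all }u>0.\tag{2}
$$

These are Assumptions 5.3 and 6.1 of Li et al. (2026b). Nothing is lost by requiring $\mu\le1$. Indeed, $\mathbb P(r\le2\mid x)\ge1/2$, so cutting $[0,2]$ into $k$ equal intervals gives $\mathbb P(|r-r'|\le2/k)\ge1/(4k)$.

**Retrieval Regret.** The retrieval criterion is $\mathcal E(s)=\mathbb E\big[r\cdot(\mathbb I\{s>s'\}+\frac12\mathbb I\{s=s'\})\big]$. Symmetrizing in $y,y'$ gives $\mathcal E(s)=\frac12+\frac14\mathbb E[(r-r')\operatorname{sgn}(s-s')]$. Hence $\operatorname{Reg}(s):=\mathcal E(s^*)-\mathcal E(s)$ satisfies

$$
\tfrac14\operatorname{Mis}(s)\le\operatorname{Reg}(s)\le\tfrac12\operatorname{Mis}(s),\qquad
\operatorname{Mis}(s):=\mathbb E\big[|r-r'|\,\mathbb I\{(r-r')(s-s')\le0\}\big].\tag{3}
$$

We call $(x,y,y')$ *misordered* if $(r-r')(s-s')\le0$.

**Losses and Minimizers.** We treat three excess losses at a query $x$.

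- *Contrastive:* $\ell_s(x)=\log\mathbb E_ye^{s}-\mathbb E_y[r(s-s^*)]$, which is set to $+\infty$ if $\mathbb E_ye^s=\infty$.
- *Sigmoid* (cf. Zhai et al., 2023): $\ell_s(x)=\mathbb E_y[\psi_r(s)-\psi_r(s^*)]$, where $\psi_r(z)=r\log(1+e^{-z})+\log(1+e^z)$.
- *Squared:* $\ell_s(x)=\mathbb E_y(s-s^*)^2$.

Put $\mathcal R(s)=\mathbb E_x\ell_s(x)$ and $A_D=\inf_{s\in\mathcal S_D}\mathcal R(s)$. For the contrastive loss, $\mathcal R(s)=\mathcal L(s)-\mathcal L^*$. For the squared loss, $A_D$ is attained by the rank-$D$ spectral truncation of the PMI operator.

The infimum need not be attained in general. We therefore call $\hat s_D\in\mathcal S_D$ a *minimizer* if $\mathcal R(\hat s_D)\le A_D+\delta_D^4$. Exact minimizers are included.

Let $H(z)=\min\{z^2,|z|\}$. The following properties are proved in Appendix A.

**Lemma 3.1.** *There is $C_B\ge1$, depending only on $B$, such that each of the three losses satisfies:*

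1. *If $|s-s^*|\le2B$, then $\ell_s(x)\le C_B\,\mathbb E_y(s-s^*)^2$.*
2. *For every $s$ there is a measurable $c_s:\mathcal X\to\mathbb R$ with $\mathbb E_yH(s-c_s(x)-s^*)\le C_B\,\ell_s(x)$.*

## 4 Retrieval Analysis with the Best Inner-Product Representation

We first identify the benchmark against which training should be measured.

**Theorem 4.1 (Optimal retrieval rate).** *If $C_0$ is sufficiently large, then for all sufficiently large $D$,*

$$
\sup_{P\in\mathcal P}\ \inf_{s\in\mathcal S_D}\operatorname{Reg}(s)\asymp\delta_D^{1+\mu}.
$$

*The upper bound holds for every $C_0$ and $D$.*

The proof is given in Appendix D. Taking $\mu=0$ and applying (1) shows that the worst-case contrastive approximation error over Hölder PMIs is $\gtrsim\delta_D^2$. Thus the dimension $D\asymp\varepsilon^{-d/(2\beta)}$ used by Li et al. (2026b) is necessary for excess risk $\varepsilon$.

**Remark 4.2 (The exponent in (1) is sharp for general scores).** Let $\mu>0$ and let $t$ be small. Let $\mathcal X$ consist of four cubes at mutual distance at least $1/8$. Set $a(x)=\pm t$ on two cubes of mass $t^\mu/2$ each, and $a(x)=\pm1$ on two cubes of mass $(1-t^\mu)/2$ each. Take $y$ uniform on $[0,1]^{d_2}$ and $r=1+a(x)(y_1-\frac12)$.

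This distribution is in $\mathcal P$ when $C_0\ge4$. The rank-two score $s=s^*\mathbb I\{|a|=1\}$ has $\mathcal R(s)\lesssim t^{2+\mu}$ and $\operatorname{Reg}(s)\asymp t^{1+\mu}$.

## 5 Retrieval Analysis with Risk Minimizers

The score in Remark 4.2 puts all its error on a small set of queries, and two more coordinates would remove that error. This suggests that minimizers do better than (1) predicts. In this section we assume $d>2\beta$ and $\mu\in(0,1]$, and we write

$$
\theta=\frac{4(1+\mu)}{4+\mu}.
$$

**Theorem 5.1 (Exact retrieval rate of risk minimizers).** *The following statements hold for each of the three losses.*

1. *For every $P\in\mathcal P$, every $n\ge1$ and every choice of minimizers,*
$$
\frac1n\sum_{D=n}^{2n-1}\operatorname{Reg}(\hat s_D)\lesssim\delta_n^{\theta}.
$$
*For the squared loss, $\operatorname{Reg}(\hat s_D)\lesssim\delta_D^\theta$ for every $D$.*
2. *If $C_0$ is sufficiently large, then for every sufficiently large $n$ there is $P\in\mathcal P$ such that*
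$$
\operatorname{Reg}(\hat s_D)\gtrsim\delta_n^\theta
$$
*for every $n\le D<2n$ and every minimizer $\hat s_D$.*

By Markov's inequality, the upper bound holds individually for 99% of the dimensions in each dyadic range, with a larger constant.

### 5.1 Upper Bound: Minimizers Spread Their Error

The first ingredient is a calibration inequality involving the second moment of the loss over queries.

**Proposition 5.2 (Second-moment calibration).** *For every $P\in\mathcal P$ and every score $s$,*

$$
\operatorname{Reg}(s)\lesssim V(s)^{\frac{1+\mu}{4+\mu}},\qquad V(s):=\mathbb E_x\min\{\ell_s(x),1\}^2.
$$

The second ingredient bounds this moment by what additional coordinates could gain.

**Proposition 5.3 (Error spreading).** *For every $P\in\mathcal P$, every minimizer $\hat s_D$ and every $n\ge1$,*

$$
V(\hat s_D)\lesssim\delta_n^2A_D+\sum_{k=2}^nk^{-1-2\beta/d}(A_D-A_{D+k})+\delta_D^4.
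$$

The gains $A_D-A_{D+k}$ telescope when summed over $D$. On average, therefore, $V(\hat s_D)\lesssim\delta_D^4$, as if every query had loss $O(\delta_D^2)$. Appendix B proves both propositions and part 1 of Theorem 5.1.

### 5.2 Lower Bound: Accurate Fits Contain a Spurious Pattern

**Theorem 5.4 (Lower bound for all near-optimal scores).** *Fix $K\ge1$, and let $C_0$ be sufficiently large. For every sufficiently large $n$ there are a distribution $P\in\mathcal P$ with uniform marginals, a score $s_0\in\mathcal S_n$ and a number $\varepsilon_n\asymp\delta_n^2$ such that, for each of the three losses:*

1. *$\mathcal R(s_0)\le\varepsilon_n$;*
2. *every $s\in\mathcal S_{2n-1}$ with $\mathcal R(s)\le K\varepsilon_n$ has $\operatorname{Reg}(s)\gtrsim\delta_n^\theta$.*

*All constants, including the threshold for $C_0$, may depend on $K$.*

Part 2 of Theorem 5.1 follows with $K=2$, since $\mathcal R(\hat s_D)\le\varepsilon_n+\delta_n^4\le2\varepsilon_n$ for large $n$.

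The proof is given in Appendix E, and its idea is as follows. Each query has a small group of nearly tied candidates. Let $S$ be a random sign matrix supported on these groups, and let $\Gamma$ be a low-rank random approximation of the identity. We put the distortion $N=S\Gamma-S$ into the PMI, but we leave out $S$ itself.

The low-rank matrix $S\Gamma=N+S$ fits this PMI well, because $S$ has a much smaller mean square than $N$. But $S$ is concentrated on the near ties, and it scrambles their order. The main work is to show that every accurate low-rank fit is correlated with $S$, including fits with very large errors on a sparse set.

**Remark 5.5 (Neural encoders).** The encoders of $s_0$ are constant on $O(n)$ separated boxes. On the union of these boxes, the indicator of $\prod_l[a_l,b_l]$ equals $\big(1-C\sum_l[(a_l-x_l)_++(x_l-b_l)_+]\big)_+$ for large $C$. Hence $s_0$ is realized by ReLU encoders with two hidden layers and width $O(n)$. The lower bound therefore also applies to risk minimizers over the network classes in Theorem 5.4 of Li et al. (2026b), whose widths grow faster than $D$.

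## 6 Conclusion

Under Hölder smoothness and the density-ratio noise condition, contrastive risk minimizers retrieve polynomially better than the general calibration inequality guarantees. They also retrieve polynomially worse than the best score of the same dimension. Passing to the sigmoid loss or to spectral truncation leaves the exponent unchanged.

Two cases remain open. For the contrastive and sigmoid losses, we have not excluded a worse rate at a small fraction of dimensions. We also have not determined the rate of minimizers when $d\le2\beta$, that is, when $d=1$ and $\beta\ge1/2$, or $d=2$ and $\beta=1$.

## A Preliminaries

We use Hoeffding's inequality and the following standard facts.

- **(F1)** If $X=\sum_ia_i\omega_i$ with independent uniform signs and $\sum_ia_i^2\le\nu$, then $\mathbb P(|X|>u)\le2e^{-u^2/(2\nu)}$ and $\mathbb EX^4\le3\nu^2$.
- **(F2)** A $b\times b$ matrix of independent uniform signs has operator norm at most $C_*\sqrt b$ with probability at least $1-2e^{-b}$, where $C_*\ge1$ is absolute (Vershynin, 2018, Theorem 4.4.5).
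- **(F3)** If $q_1,\dots,q_I$ are polynomials of degree at most two in $h\le I$ real variables, then $(\mathbb I\{q_i>0\})_{i\le I}$ takes at most $2(4eI/h)^h$ values. This is a form of Warren's theorem (Anthony and Bartlett, 1999, Theorem 8.3).

**Proof of Lemma 3.1.** For the sigmoid and squared losses, take $c_s=0$. For the contrastive loss,

$$
\ell_s(x)=\min_{c\in\mathbb R}\mathbb E_y\big[r\,(e^{s-c-s^*}-1-(s-c-s^*))\big],
$$

and the minimum is attained at $c_s(x)=\log\mathbb E_ye^s$. If this is infinite, take $c_s(x)=0$.

In all three cases the integrand is a convex function of the error $z=s-c-s^*$. It vanishes at zero together with its derivative. On $[-2B,2B]$, its second derivative lies between positive constants depending only on $B$. It is therefore $\lesssim z^2$ on this interval and, by convexity, $\gtrsim H(z)$ everywhere. Use $c=0$ for part 1 and $c=c_s$ for part 2. ∎

**Lemma A.1.** *For every $P\in\mathcal P$ and $k\ge1$ there is $s^{(k)}\in\mathcal S_k$ with $|s^{(k)}-s^*|\le2B\delta_k$. In particular, $\ell_{s^{(k)}}(x)\le u_k:=4B^2C_B\delta_k^2$ for all $x$, and $A_k\le u_k$.*

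**Proof.** Divide the unit cube of the $d$-dimensional modality into $\lfloor k^{1/d}\rfloor^d$ cubes of side at most $2k^{-1/d}$. In each cube that meets the domain, freeze the corresponding argument of $s^*$ at one point of the domain. The resulting score has rank at most $k$ and error at most $2B\delta_k$. Now apply Lemma 3.1. ∎

## B Proofs in Section 5.1

**Proof of Proposition 5.2.** Let $\xi=s-c_s-s^*$ and $w=2e^B\min\{1,|\xi|\}$. Lemma 3.1 gives $\mathbb E_yw^2\lesssim\min\{\ell_s(x),1\}$.

On a misordered triple, $|s^*(x,y)-s^*(x,y')|\le|\xi|+|\xi'|$. Since $0<r,r'\le e^B$, it follows that

$$
|r-r'|\le e^B\min\{1,|\xi|+|\xi'|\}\le\max\{w,w'\}.
$$

Fix $u>0$, and let $G(x)=\mathbb P(|r-r'|\le u\mid x)$. Given $x$, the variables $r$ and $r'$ are independent and identically distributed. Hence $r'$ lies in any given interval of length $u$ with probability at most $\sqrt{G(x)}$. If $w>u$, then $[r-w,r+w]$ is covered by at most $3w/u$ such intervals.

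We split according to whether $|r-r'|\le u$, and use the symmetry between $y$ and $y'$:

$$
\begin{aligned}
\operatorname{Mis}(s)&\le u\,\mathbb EG+2\,\mathbb E\big[w\,\mathbb I\{w>u\}\,\mathbb I\{|r-r'|\le w\}\big]\\
&\le u\,\mathbb EG+\frac6u\,\mathbb E_x\big[\sqrt{G(x)}\;\mathbb E_yw^2\big]\\
&\lesssim u^{1+\mu}+u^{\mu/2-1}\sqrt{V(s)}.
\end{aligned}
$$

The last step uses Cauchy–Schwarz and (2). Choose $u=V(s)^{1/(4+\mu)}$, or let $u\to0$ if $V(s)=0$, and apply (3). ∎

**Proof of Proposition 5.3.** Write $\ell=\ell_{\hat s_D}$. The score

$$
\mathbb I\{\ell(x)\le u_k\}\,\hat s_D(x,y)+\mathbb I\{\ell(x)>u_k\}\,s^{(k)}(x,y)
$$

belongs to $\mathcal S_{D+k}$, and its loss at $x$ is at most $\min\{\ell(x),u_k\}$. Therefore

$$
\mathbb E(\ell-u_k)_+=\mathcal R(\hat s_D)-\mathbb E\min\{\ell,u_k\}\le A_D-A_{D+k}+\delta_D^4.\tag{4}
$$

Since $u_1\ge1$, we also have

$$
\min\{\ell,1\}^2\le2\int_0^1(\ell-u)_+\,du\le2u_n\ell+2\sum_{k=2}^n(u_{k-1}-u_k)(\ell-u_k)_+.
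$$

Take expectations, and use (4) together with $u_{k-1}-u_k\lesssim k^{-1-2\beta/d}$. ∎

**Proof of Theorem 5.1, part 1.** For $k\le n$, telescoping gives $\sum_{D=n}^{2n-1}(A_D-A_{D+k})\le kA_n$. Because $d>2\beta$, we have $\sum_{k\le n}k^{-2\beta/d}\lesssim n\delta_n^2$. Proposition 5.3 and Lemma A.1 then yield

$$
\frac1n\sum_{D=n}^{2n-1}V(\hat s_D)\lesssim\delta_n^2A_n+\delta_n^4\lesssim\delta_n^4.
$$

The averaged bound follows from Proposition 5.2 and Jensen's inequality.

For the squared loss, $A_D=\sum_{i>D}\lambda_i$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values of the PMI operator. Thus

$$
A_D-A_{D+k}\le k\lambda_{D+1}\le\frac{2k}{D}A_{\lceil D/2\rceil}\lesssim\frac kD\,\delta_D^2.
$$

Proposition 5.3 with $n=D$ gives $V(\hat s_D)\lesssim\delta_D^4$ for every $D$, and Proposition 5.2 completes the proof. ∎

## C A Cell Model for the Lower Bounds

Both lower bounds embed a matrix into a distribution. No constant in these constructions depends on $C_0$.

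Fix an integer $m$, and put $M=m^d$ and $\delta=m^{-\beta}$. Assume $\delta\le1/8$. Enumerate the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^d$ as $\pi_1,\dots,\pi_M$ so that the first coordinates $z_1,\dots,z_M$ are nondecreasing. Define the cells

$$
Q_i^+=\tfrac13\big(\pi_i+[0,\tfrac1{2m}]^d\big),\qquad Q_i^-=Q_i^++(\tfrac23,\dots,\tfrac23).
$$

Both marginals are uniform on the union of the cells. Any coordinates beyond the first $d$ are uniform and play no role. Let $\sigma=\pm1$ on $Q_i^\pm$. Let $\zeta(y)$ be the first coordinate of $y$, rescaled affinely and increasingly to range over $[-1,1]$ on each cell.

Given $0<\kappa\le1/4$ and $M\times M$ matrices $U,W$, set

$$
r(x,y)=1+\sigma(x)\sigma(y)\big(\kappa U_{ij}+W_{ij}+\kappa\delta\,\zeta(y)\big),\qquad x\in Q_i^\pm,\ y\in Q_j^\pm.\tag{5}
$$

**Lemma C.1.** *Suppose that $|U_{ij}|\le1$, $|W_{ij}|\le\delta$ and $|U_{ij}-U_{i'j'}|\le|z_i-z_{i'}|+|z_j-z_{j'}|$. Suppose also that, for every $i$,*

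$$
\mathbb P\big(|\eta U_{ij}-\eta'U_{ij'}|\le u\big)\le C_1u^\mu\qquad(u\ge\delta),\tag{6}
$$

*where the indices $j,j'$ and the signs $\eta,\eta'$ are independent and uniform. Then (5) defines a distribution in $\mathcal P$, provided $C_0$ is large enough in terms of $C_1$ and $\kappa$.*

**Proof.** We have $r\in[\frac12,\frac32]$. The signs $\sigma$ give $\mathbb E_xr=\mathbb E_yr=1$, so $r$ is a density ratio with the stated marginals.

Consider two points of $\mathcal X\times\mathcal Y$ whose relevant coordinates are at distance $h$. There are three cases.

- If a sign $\sigma$ differs, then $h\ge1/3$, and $r$ changes by at most $1\le3h^\beta$.
- If both cells agree, then $mh\le1$, and $r$ changes by at most $3\delta mh\le3h^\beta$.
- Otherwise $h\ge1/(6m)$, and $z_i$ and $z_j$ each change by at most $6h$. Then $r$ changes by at most $3h+\frac52\delta\le18h^\beta$.

Hence $s^*$ has Hölder constant at most $36$.

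If $|r-r'|\le u$, the cells of $x,y,y'$ satisfy $|\sigma(y)U_{ij}-\sigma(y')U_{ij'}|\le(u+3\delta)/\kappa$. For $u\ge\delta$, this and (6) give (2).

For $u<\delta$, the same event on cells has probability $O(\delta^\mu)$. Given $x$, $y'$ and the cell of $y$, the value $r$ is uniform on an interval of length $2\kappa\delta$. So $\mathbb P(|r-r'|\le u)\lesssim\delta^\mu\cdot u/\delta\le u^\mu$. ∎

**Sampling.** Draw independent uniform points $x_i\in Q_i^+$ and $y_j\in Q_j^+$ for $i,j\le M$. Let $\widehat{\operatorname{Mis}}(s)$ be the average of the integrand of $\operatorname{Mis}(s)$ over the $M^3$ triples $(x_i,y_j,y_{j'})$. Triples with $j=j'$ contribute zero, and the positive cells carry half of each marginal. Thus, for every nonnegative function $h$,

$$
\mathbb E\,\widehat{\operatorname{Mis}}(s)\le8\operatorname{Mis}(s),\qquad
\mathbb E\,\frac1{M^2}\sum_{i,j}h(x_i,y_j)\le4\,\mathbb Eh(x,y).\tag{7}
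$$

## D Proof of Theorem 4.1

**Upper bound.** Take $s^{(D)}$ from Lemma A.1. On a misordered triple, $|r-r'|\le4Be^B\delta_D$. By (2) and (3), $\operatorname{Reg}(s^{(D)})\lesssim\delta_D^{1+\mu}$.

**Construction.** Let $\Lambda$ be a large absolute constant and $J=\lceil\delta_D^{-\mu}\rceil$. Let $m$ be the least multiple of $4J$ with $m^d\ge\Lambda D$. Since $J\le2D^{1/d}$, we have $M\asymp D$ and $\delta\asymp\delta_D$.

Let $\varphi$ be continuous with $\varphi(0)=0$. On $[\frac l{2J},\frac{l+1}{2J})$, give it slope $0$ for even $l$ and slope $1$ for odd $l$. Take $\kappa=1/4$, $U_{ij}=\varphi(z_j)$ and $W_{ij}=\delta\omega_{ij}$, with signs $\omega_{ij}$ chosen below.

The preimage under $\varphi$ of an interval of length $2u$ is an interval of length at most $4u+1/J$. The probability in (6) is therefore at most $\min\{1,4u+1/J+1/m\}$, which is $\lesssim u^\mu$ for $u\ge\delta$. So Lemma C.1 applies.

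**Choice of signs.** Each of the $J$ flat intervals contains $z_j$ for an even number $b=M/(2J)$ of indices $j$. Match these indices within each flat interval, which gives $M/4$ pairs $j<j'$ in total.

A matrix $(s_{ij})$ of rank at most $D$ determines $M^2/4$ bits $\mathbb I\{s_{ij}>s_{ij'}\}$, one for each row and matched pair. Write $s_{ij}-s_{ij'}=f_i^\top(g_j-g_{j'})$, and regard the vectors $f_i$ and $g_j-g_{j'}$ as $5MD/4$ variables. By (F3), the number of bit patterns is at most

$$
2\Big(\frac{4eM}{5D}\Big)^{5MD/4}\le e^{M^2/256}
$$

when $\Lambda$ is large enough.

Call a bit *wrong* if it equals $1$ and $(\omega_{ij},\omega_{ij'})=(-1,1)$, or if it equals $0$ and $(\omega_{ij},\omega_{ij'})=(1,-1)$. Choose the signs independently and uniformly. For a fixed matching and pattern, the bits are wrong independently with probability $1/4$. By Hoeffding's inequality, fewer than $M^2/32$ are wrong with probability at most $e^{-M^2/128}$.

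There are at most $M^M$ matchings. For large $D$, we can therefore fix $\omega$ so that every matching and every matrix of rank at most $D$ give at least $M^2/32$ wrong bits.

**Regret.** Let $s\in\mathcal S_D$, and apply this to $s_{ij}=s(x_i,y_j)$. Each wrong bit is a misordered triple with $|r-r'|\ge2\delta-2\kappa\delta\ge\delta$. A uniformly random matching contains each admissible pair with probability $1/(b-1)$, so there are at least $(b-1)M^2/32$ such triples. Hence every sample satisfies

$$
\widehat{\operatorname{Mis}}(s)\ge\frac{(b-1)\delta}{32M}\ge\frac{\delta}{128J}\gtrsim\delta_D^{1+\mu}.
$$

The result follows from (7) and (3). ∎

## E Proof of Theorem 5.4

Fix the constants

$$
L=5C_B\sqrt K,\qquad\Lambda=(120\,C_*L)^2,\qquad\kappa=\frac1{12000\Lambda}.
$$

Let $J=\lceil\delta_n^{-2\mu/(4+\mu)}\rceil$, and let $m$ be the least multiple of $J$ with $m^d\ge\Lambda n$. Throughout, $n$ is sufficiently large. Since $J\lesssim n^{2/(5d)}$, we have $\Lambda n\le M\le2\Lambda n$ and $\delta\asymp\delta_n$. Put

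$$
b=\frac MJ,\qquad v=\frac{\delta}{200\Lambda},\qquad t=v\sqrt J\asymp\delta^{4/(4+\mu)}.
$$

These choices give

$$
J^{-2}\asymp t^\mu,\qquad tJ\to0,\qquad\delta=o(t),\qquad J=o(m),\qquad b\ge\sqrt M.\tag{8}
$$

For $M\times M$ matrices, write $\langle F,F'\rangle=M^{-2}\sum_{ij}F_{ij}F'_{ij}$ and $\|F\|^2=\langle F,F\rangle$. The operator norm $\|\cdot\|_{\rm op}$ is the usual, unnormalized one. We write $[\,\cdot\,]_a$ for entrywise clipping to $[-a,a]$.

Split $\{1,\dots,M\}$ into $J$ consecutive blocks of length $b$. Call $(i,j)$ a *block entry* if $i$ and $j$ lie in the same block, in which case $|z_i-z_j|<1/J$. Given signs $\omega_{ij}$, let $S_{ij}=t\omega_{ij}$ on block entries and $S_{ij}=0$ elsewhere. Then $\|S\|=v$.

### E.1 A pattern that low-rank corrections cannot remove

**Lemma E.1.** *The signs can be chosen so that both of the following hold.*

1. *For every $i$ and every interval $I$ inside the block of $i$, we have $|\sum_{j\in I}\omega_{ij}|\le b^{2/3}$.*
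2. *Suppose that $E=S+\Delta+\Xi$, where $\operatorname{rank}\Delta\le3n$, $\|\Xi\|\le v/5$ and $M^{-2}\sum_{ij}H(E_{ij})\le L^2v^2$. Then $\langle[E]_1,S\rangle\ge v^2/2$.*

**Proof.** Choose the signs independently and uniformly. By (F1) and a union bound, part 1 holds with probability $1-o(1)$. By (F2), applied to each block, so does

$$
\|S\|_{\rm op}\le C_*t\sqrt b=C_*v\sqrt M.\tag{9}
$$

Let $\mathcal O$ be the set of integer matrices $O$ with $\sum_{ij}|O_{ij}|\le T_0:=\lfloor L^2v^2M^2\rfloor$. Then $|\mathcal O|\le2^{T_0}\binom{M^2+T_0}{T_0}$. Since $Jv^2\log(1/v)=t^2\log(1/v)\to0$,

$$
\log|\mathcal O|\lesssim v^2M^2\log(1/v)=o(M^2/J).
$$

For $O\in\mathcal O$, define

$$
\mathcal F_O=\{F:\ \|F\|\le3Lv,\ \operatorname{rank}(F+O)\le3n\}.
$$

These sets do not depend on the signs. Fix one element $F_O$ of each nonempty $\mathcal F_O$. By (F1),

$$
\mathbb P\big(|\langle F_O,S\rangle|>v^2/8\big)\le2\exp\Big(-\frac{M^2}{1152L^2J}\Big).
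$$

We may therefore fix signs satisfying part 1, (9), and $|\langle F_O,S\rangle|\le v^2/8$ for all these $O$.

If $F\in\mathcal F_O$, then $F-F_O$ has rank at most $6n$ and norm at most $6Lv$. Duality between the trace norm and the operator norm gives

$$
|\langle F-F_O,S\rangle|\le\sqrt{6n}\cdot6Lv\cdot\frac{\|S\|_{\rm op}}M\le\frac{15C_*L}{\sqrt\Lambda}v^2=\frac{v^2}8.
$$

Consequently,

$$
|\langle F,S\rangle|\le v^2/4\qquad\text{for all }F\in\bigcup_{O\in\mathcal O}\mathcal F_O.\tag{10}
$$

Now let $E$ be as in part 2. Round its entries toward zero to obtain an integer matrix $O$, and put $Z=E-O$. Entrywise,

$$
|O|\le H(E),\qquad Z^2\le H(E),\qquad|[E]_1-Z|\le H(E).
$$

Thus $O\in\mathcal O$ and $\|Z\|\le Lv$. The matrix $F=Z-S-\Xi=\Delta-O$ has norm at most $3Lv$, so it belongs to $\mathcal F_O$. By (10),

$$
\langle Z,S\rangle=\|S\|^2+\langle\Xi,S\rangle+\langle F,S\rangle\ge\Big(1-\frac15-\frac14\Big)v^2=\frac{11}{20}v^2.
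$$

Finally, $|\langle[E]_1-Z,S\rangle|\le tL^2v^2=o(v^2)$, which proves part 2. ∎

### E.2 The distribution and the score $s_0$

Fix $S$ as in Lemma E.1, and let $k=\lfloor n/2\rfloor$. Draw independent uniform vectors $g_1,\dots,g_M\in\{\pm1\}^k$, and set

$$
\Gamma_{lj}=\frac{g_l^\top g_j}k,\qquad N=S\Gamma-S,\qquad W=[N]_\delta.
$$

Since $\Gamma_{jj}=1$, we have $N_{ij}=\sum_{l\ne j}S_{il}\,g_l^\top g_j/k$. Given $g_j$, this is a weighted sum of independent signs, with variance at most $bt^2/k=v^2M/k\le6\Lambda v^2$. By (F1),

$$
\mathbb E(N_{ij}-W_{ij})^2\le\frac{\mathbb EN_{ij}^4}{\delta^2}\le\frac{108\Lambda^2v^4}{\delta^2}\le\frac{v^2}{300},
$$

and $\max_{ij}|N_{ij}|\le1/2$ with probability $1-o(1)$. Using Markov's inequality, fix the vectors so that

$$
\|N-W\|\le v/10,\qquad\max_{ij}|N_{ij}|\le1/2.\tag{11}
$$

Let $\varphi$ be odd and continuous, with slope $tJ\le1$ on $[-1/J,1/J]$ and slope $1$ elsewhere. Put $U_{ij}=\varphi(z_j-z_i)$, and let $P$ be given by (5).

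**Noise condition.** Fix $i$, and call $j$ *central* if $|z_j-z_i|\le1/J$. A uniform $j$ is central with probability at most $3/J$. Let $\delta\le u\le1$, so that $u\ge1/m$. For any interval $I$ of length $2u$,

$$
\mathbb P(\eta U_{ij}\in I,\ j\text{ not central})\le2u+\frac2m\le4u,
$$

$$
\mathbb P(\eta U_{ij}\in I,\ j\text{ central})\le\frac2J\min\Big\{1,\frac ut\Big\}+\frac1m\le\frac2J\Big(\frac ut\Big)^\mu+u.
$$

The probability in (6) is therefore at most $8u+\frac3J\big(\frac2J(u/t)^\mu+u\big)$, which is $\lesssim u^\mu$ by (8). The case $u>1$ is trivial. By Lemma C.1, $P\in\mathcal P$ when $C_0$ is large enough.

**An accurate score of rank $n$.** Round $z_i$ down to a multiple $\tilde z_i$ of $1/\lfloor n/4\rfloor$, and write $\chi=\sigma(x)\sigma(y)$. For $x\in Q_i^\pm$ and $y\in Q_j^\pm$, define

$$
s^\flat=\log\big(1+\chi\kappa\varphi(z_j-\tilde z_i)\big),\qquad s_0=s^\flat+\chi\,(S\Gamma)_{ij}.
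$$

The score $s^\flat$ depends on $x$ only through $(\sigma(x),\tilde z_i)$, so it has rank at most $n/2$. Since $\operatorname{rank}\Gamma\le n/2$, we get $s_0\in\mathcal S_n$.

Write $r=1+a+w$, where $a=\chi\kappa U_{ij}$ and $|w|\le2\delta$. The mean value theorem gives

$$
|\log(1+a+w)-\log(1+a)-w|\le4\delta(\kappa+2\delta).
$$

Also $|w-\chi W_{ij}|\le\kappa\delta$ and $|\log(1+a)-s^\flat|=O(1/n)=o(\delta)$. Hence $|s^*-s^\flat-\chi W_{ij}|\le6\kappa\delta=v/10$. Since $S\Gamma=S+N$,

$$
s_0-s^*=\chi S_{ij}+\rho(x,y),\qquad|\rho(x,y)|\le|N_{ij}-W_{ij}|+v/10.\tag{12}
$$

By (11), $|s_0-s^*|\le1$ and $\mathbb E(s_0-s^*)^2\le(6v/5)^2$. Lemma 3.1 now gives $\mathcal R(s_0)\le\varepsilon_n:=2C_Bv^2$. This proves part 1 of the theorem.

### E.3 Every accurate score misorders the near ties

Let $s\in\mathcal S_{2n-1}$ satisfy $\mathcal R(s)\le K\varepsilon_n$. Lemma 3.1 gives $\mathbb EH(s-c_s-s^*)\le2KC_B^2v^2$. By (7) and Markov's inequality, we can fix a sample such that

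$$
\widehat{\operatorname{Mis}}(s)\le24\operatorname{Mis}(s),\qquad\frac1{M^2}\sum_{ij}H(E_{ij})\le24KC_B^2v^2\le L^2v^2,\tag{13}
$$

where $E_{ij}=(s-c_s-s^*)(x_i,y_j)$.

**Correlation with the pattern.** Put $\Delta_{ij}=(s-c_s-s_0)(x_i,y_j)$ and $\Xi_{ij}=\rho(x_i,y_j)$. By (12), $E=S+\Delta+\Xi$. We have $\operatorname{rank}\Delta\le(2n-1)+1+n=3n$, and $\|\Xi\|\le v/5$ by (11). So part 2 of Lemma E.1 applies.

Let $\operatorname{Av}$ denote the average over the $M^2/J$ block entries. Since $t^2=Jv^2$, the lemma and (13) give

$$
\operatorname{Av}(\omega[E]_1)\ge t/2,\qquad\operatorname{Av}([E]_1^2)\le L^2t^2.
$$

On block entries, $|s^*(x_i,y_j)|\le2(\kappa t+2\delta)\le t/10$. Therefore $T_{ij}=[s(x_i,y_j)-c_s(x_i)]_1$ satisfies

$$
\operatorname{Av}(\omega T)\ge2t/5,\qquad\operatorname{Av}(T^2)\le2L^2t^2.
$$

**A correlated level set.** Write $T=\int_0^\infty(\mathbb I\{T>\lambda\}-\mathbb I\{T<-\lambda\})\,d\lambda$. The range $\lambda>10L^2t$ contributes at most $\operatorname{Av}(T^2)/(10L^2t)\le t/5$ to $\operatorname{Av}(\omega T)$. Hence, for some $\lambda$, one of the sets $\Omega=\{T>\lambda\}$ and $\Omega=\{T<-\lambda\}$ has $|\operatorname{Av}(\omega\mathbb I_\Omega)|\ge1/(100L^2)$.

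Part 1 of Lemma E.1 gives $\operatorname{Av}(\omega)=o(1)$, so in the second case we may pass to the complement. We obtain an upper level set $\Omega$ of $T$, within the block entries, such that

$$
|\operatorname{Av}(\omega\mathbb I_\Omega)|\ge\frac1{100L^2}-o(1).
$$

Let $\Omega_i=\{j:(i,j)\in\Omega\}$, and let $I_i$ consist of the last $|\Omega_i|$ indices in the block of $i$. Put $\alpha=1/(500L^2)$. Since $|\sum_{j\in I_i}\omega_{ij}|\le b^{2/3}$, the symmetric difference of $\Omega_i$ and $I_i$ has average size at least $4\alpha b$. Its two parts have equal size. Thus at least $\alpha M$ rows satisfy

$$
|\Omega_i\setminus I_i|=|I_i\setminus\Omega_i|\ge\alpha b.
$$

**Counting inversions.** Fix such a row $i$. Take $j$ among the first $\lfloor\alpha b/2\rfloor$ elements of $\Omega_i\setminus I_i$, and take any $j'\in I_i\setminus\Omega_i$. Since $\Omega$ is an upper level set, $s(x_i,y_j)>s(x_i,y_{j'})$.

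Every element of $\Omega_i\setminus I_i$ precedes $j'$, so $j'-j\ge\alpha b/2$. By (8),

$$
z_{j'}-z_j\ge\frac{j'-j}M-\frac1m\ge\frac\alpha{3J}.
$$

Both $(i,j)$ and $(i,j')$ are block entries, on which $\varphi$ has slope $tJ$. Therefore

$$
r(x_i,y_{j'})-r(x_i,y_j)\ge\frac{\kappa\alpha t}3-3\delta\ge\frac{\kappa\alpha t}4.
$$

These triples are misordered, and there are at least $\alpha M\cdot(\alpha b/3)\cdot\alpha b$ of them. It follows that

$$
\widehat{\operatorname{Mis}}(s)\ge\frac{\kappa\alpha^4}{12}\cdot\frac t{J^2}\asymp t^{1+\mu}\asymp\delta_n^{\theta}.
$$

By (13) and (3), $\operatorname{Reg}(s)\gtrsim\delta_n^\theta$. This proves part 2 of the theorem. ∎
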